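# Sharp Bounds on the Inefficiency of Exclusive Information Clubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pin's (2026) model of cheap talk on an endogenous network, the core sorts agents into cliques by the precision of their Gaussian signals, and this sorting can be inefficient. This paper determines how inefficient. For every strictly increasing linking cost, the total loss in the core is at most $H$ times that of the best truthful network, up to an additive term. Here $H$ is mean precision times mean noise variance. For a fixed lowest precision, the additive term is logarithmic in population size, and it is bounded if costs are convex. For every list of precisions, suitable costs and priors make the factor $H$ tight in large replicated populations. If precisions differ by a factor of at most $\rho$, the worst-case factor is exactly $(1+\rho)^2/(4\rho)$. With convex costs and $\rho\ge28$, this constant remains exact against a planner who faces no incentive constraints. Weaker stability notions barely help in the worst case. Allowing only single agents and pairs to secede leaves the constant unchanged, and requiring only individual rationality lowers it by less than $1/4$.

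## 1 Introduction

How much is lost when well-informed people talk only to one another? Pin (2026a,b) studies agents who form costly links, exchange cheap-talk messages about a common state, and then try to be both accurate and close to their neighbors. In the core they split into cliques ordered by signal precision. A four-agent example shows that mixing these clubs can raise welfare. Pin (2026a) also suggests that stable clubs may be too small, and that allowing only single agents or pairs to deviate might sustain more efficient ones. Neither version quantifies the inefficiency or the scope for these remedies.

Our first contribution is to measure the inefficiency. Welfare is measured by total loss, the sum of squared errors, miscoordination and linking costs. Club size turns out to matter little. With convex costs, resizing the clubs while keeping them assortative saves a total amount that does not grow with the population. Club composition matters much more. In large populations, the worst ratio of core loss to the best truthful loss, taken over linking costs and priors, is exactly
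$$H=(\text{mean precision})\times(\text{mean noise variance}).$$
This holds for each list of precisions separately.

Our second contribution is a set of lower bounds on what the proposed remedies can achieve. Let $\rho$ be the ratio of the highest precision to the lowest, and put
$$K(\rho)=1+\frac{(\rho-1)^2}{4\rho}=\frac{(1+\rho)^2}{4\rho},\qquad J(\rho)=1+\frac{(\rho-1)^2}{4(\rho+1)}.$$
The table lists worst-case factors. For the weaker stability notions, they refer to the *best* stable outcome. All rows but the last allow an additive term that vanishes per capita.

| Stability requirement | Benchmark | Linking costs | Worst-case factor |
|---|---|---|---|
| Core | truthful networks | strictly increasing | $K(\rho)$ |
| Core, $\rho\ge 28$ | all networks and strategies | convex | $K(\rho)$ |
| No secession by one or two agents | truthful networks | strictly increasing | $K(\rho)$ |
| Individual rationality | truthful networks | strictly increasing | $J(\rho)$ |
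| Any of the above | truthful networks | linear | between $\sqrt\rho/2$ and $\sqrt\rho/2+3$ |
| Core, no additive term | either benchmark | convex | $1+\rho$ |

The lower bounds for the weaker notions cover all networks and all communication strategies, truthful or not. Since $K-J<1/4$, no solution concept that lets an agent walk away can remove the worst-case factor of about $\rho/4$.

The paper relates first to the literature on sorting into teams. Farrell and Scotchmer (1988) show that equal sharing leads to assortative partnerships that can be inefficient. Chade and Eeckhout (2018) show that experts with Gaussian signals should be assigned to diversified teams. Pin (2026b) shows that, when all core clubs have the same size, the core is the worst partition into clubs of that size. The idea that mixing beats sorting comes from these papers. What is added here is the exact size of the gap when club sizes are endogenous and may differ.

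Second, the paper relates to the price of anarchy (Koutsoupias and Papadimitriou, 1999) in coalition formation. For general games in which coalition members share one payoff, Caskurlu and Kizilkaya (2022) show that the worst-case welfare ratio of the core equals the number of agents. Donahue and Kleinberg (2021) prove a bound of 9 in a model of federated learning where agents estimate different means. Clinton et al. (2024) and Bassily et al. (2026) bound the inefficiency of data sharing when data are costly to collect or privacy is at stake. These results do not give the dependence on the distribution of precisions obtained here.

Finally, $K(\rho)$ is the constant in the inequality of Kantorovich (1948). The proofs also use classical inequalities of Chebyshev and Hölder, and the standard decomposition of a convex function into hinge functions (Hardy, Littlewood and Pólya, 1952).

Section 2 presents the model. Section 3 bounds the loss in the core. Section 4 treats weaker stability notions and linear costs. Section 5 concludes, and Appendix A contains the proofs.

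## 2 Model

The model is that of Pin (2026a,b). There are $n\ge2$ agents and a state $\theta\sim\mathcal N(0,1/\sigma)$, with $\sigma>0$. An agent with $d$ links pays $c(d)$, where $c$ is strictly increasing and $c(0)=0$. We take $c$ to be defined on all nonnegative integers. A cost given only up to $n-1$ can be extended by repeating its last increment. The cost is *convex* if its increments are nondecreasing, and we assume this only where stated.

Play proceeds in four stages.

1. **Network.** Agents form an undirected network. Agent $i$ has neighbors $N_i$, degree $d_i$ and closed neighborhood $\bar N_i=N_i\cup\{i\}$.
2. **Signals.** Agent $i$ observes $x_i=\theta+\eta_i$, with $\eta_i\sim\mathcal N(0,1/\tau_i)$. The errors and the state are independent, and the precisions are commonly known.
3. **Messages.** Agents simultaneously send a private message to each neighbor.
4. **Actions.** Agent $i$ chooses $a_i\in\mathbb R$.

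An *outcome* is a network together with any profile of strategies whose actions have finite second moments. It need not be an equilibrium. Agent $i$'s expected loss is
$$L_i=\mathbb E\Big[(a_i-\theta)^2+\frac{\gamma}{d_i}\sum_{j\in N_i}(a_i-a_j)^2\Big]+c(d_i),$$
where $\gamma>0$ and the middle term is absent if $d_i=0$. The total loss is $L=\sum_iL_i$.

For a nonempty set $B$ of agents, write
$$S_B=\sum_{i\in B}\tau_i,\qquad \ell(B)=\frac1{\sigma+S_B}+c(|B|-1).$$
Agent $i$'s action depends only on the signals in $\bar N_i$. Hence, as Pin observes, every outcome satisfies
$$L_i\ge \ell(\bar N_i).\tag{1}$$

A *club* is a clique component whose members report truthfully and play the posterior mean. Each member of a club $C$ has loss $\ell(C)$. A partition $\mathcal C$ into clubs therefore has total loss $L(\mathcal C)=\sum_{C\in\mathcal C}|C|\,\ell(C)$.

Order the agents so that $\tau_1\ge\dots\ge\tau_n$. A partition is *assortative* if its clubs are consecutive blocks, up to relabeling agents of equal precision.

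**Definition 1 (Core partition).** Let $r$ be the first unassigned agent. Choose $s\ge r$ to minimize $\ell(\{r,\dots,s\})$, make this block a club, and repeat. Any partition obtained in this way is a *core partition*.

Two results of Pin (2026b, Propositions 3 and 5) explain our terms. First, a network has a fully revealing equilibrium if and only if its components are cliques. Second, when blocking requires a strict gain for every deviator, the core is nonempty, every core outcome is fully revealing, and the core networks are exactly those of Definition 1. Our proofs use only the definition.

**Definition 2 (Benchmarks).** $L^{\rm tr}$ is the least loss of a partition into clubs. $L^{\rm all}\le L^{\rm tr}$ is the infimum of the loss over all outcomes.

Let $v_i=1/\tau_i$, and let $\bar\tau$ and $\bar v$ be the population means of $\tau_i$ and $v_i$. Define
$$H=\bar\tau\,\bar v\ge1,\qquad \rho=\frac{\tau_1}{\tau_n},\qquad 
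e_n=\begin{cases}\dfrac{5}{4\tau_n}&\text{if $c$ is convex},\\[2mm] \dfrac{5(1+\ln n)}{4\tau_n}&\text{otherwise.}\end{cases}$$
In examples, an *expert* has precision $\rho$ and a *novice* has precision 1.

## 3 The Cost of Sorting

### 3.1 Club size

Suppose that an agent of precision $t$ could form a club of any size with copies of herself. Her loss would be
$$\lambda(t)=\inf_{q\ge1}f_q(t),\qquad\text{where}\quad f_q(t)=\frac1{\sigma+qt}+c(q-1).$$
Let $\Lambda=\sum_i\lambda(\tau_i)$. This quantity approximates the loss in the core, even if no two agents are alike.

**Lemma 1 (Homogeneous benchmark).** *Every core partition $\mathcal C$ satisfies $L(\mathcal C)\le\Lambda+e_n$. Every assortative partition $\mathcal A$ satisfies $L(\mathcal A)\ge\Lambda-1/\tau_n$.*

**Proposition 2 (Resizing clubs).** *For every core partition $\mathcal C$ and every assortative partition $\mathcal A$,*
$$L(\mathcal C)-L(\mathcal A)\le e_n+1/\tau_n .$$
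*With convex costs, the right-hand side is $9/(4\tau_n)$.*

This bounds the total saving, not the saving per agent. It also limits policy. A tax or subsidy that depends only on degree replaces $c$ by another schedule. If that schedule is strictly increasing, the core stays assortative. With transfers netted out, the policy saves at most the amount in Proposition 2.

### 3.2 Club composition

The next result gives the exact worst-case gain from mixing.

**Proposition 3 (Exact cost of sorting).**

*(i) Every core partition satisfies*
$$L(\mathcal C)\le H\,L^{\rm tr}+e_n,\qquad\text{and}\qquad H\le K(\rho).$$

*(ii) Fix any list of $k\ge2$ precisions and any $\varepsilon>0$. There are a prior precision $\sigma$ and a convex cost $c$ with the following property. For every multiple $m$ of $k$, in the population made of $m$ copies of the list, every core partition satisfies $L(\mathcal C)\ge(H-\varepsilon)L^{\rm tr}$.*

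Replication does not change $H$, while $L^{\rm tr}\ge n\lambda(\tau_1)$ grows linearly in $n$. So no additive term of order $o(n)$ permits a coefficient below $H$. The list $(\rho,1)$ has $H=K(\rho)$.

To see where $H$ comes from, suppose that the prior is diffuse and that all clubs have $q$ members. Sorted clubs have an average error of about $\bar v/q$. Perfectly mixed clubs have an error of about $1/(q\bar\tau)$. Part (i) shows that no choice of costs, prior or unequal club sizes enlarges this ratio.

### 3.3 An unconstrained planner

A planner who can dictate strategies is not confined to cliques. She may, for example, give precise agents many more links than others. With convex costs, this freedom often leaves the worst case unchanged.

**Proposition 4 (All networks and strategies).** *If $c$ is convex, every core partition satisfies*
$$L(\mathcal C)\le\max\Big\{H,\sqrt{2\tau_1\bar v}\Big\}\,L^{\rm all}+e_n .$$
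*For $\rho\ge28$, the coefficient is at most $K(\rho)$, and $K(\rho)$ cannot be improved.*

The second term in the maximum is needed. Take one expert, $n-1$ novices and $c(d)=d/(2\rho)$. As $n$ grows, $H\to1$ and $\tau_1\bar v\to\rho$. For every $\kappa>0$ and $q\ge 1$,
$$\frac1{\sigma+q}+\kappa(q-1)\ge2\sqrt\kappa-\kappa(1+\sigma).\tag{2}$$
By Lemma 1, the per capita loss in the core is therefore asymptotically at least $\sqrt{2/\rho}-(1+\sigma)/(2\rho)$.

The planner can instead build a star around the expert and have everyone play the expert's estimate. There is no miscoordination, and the per capita loss is below $2/\rho$. The ratio is asymptotically at least $\sqrt{\rho/2}-(1+\sigma)/4$. For large $\rho$ and small $\sigma$, this is about half of $\sqrt{2\tau_1\bar v}$.

### 3.4 Small populations

The term $e_n$ accounts for boundary effects, such as agents left over at the bottom of the ranking. Without it, the worst case is larger.

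**Proposition 5 (No additive term).** *If $c$ is convex, every core partition satisfies $L(\mathcal C)<(1+\rho)L^{\rm all}$. For each $\rho\ge1$, the constant $1+\rho$ cannot be lowered, even if $L^{\rm all}$ is replaced by $L^{\rm tr}$.*

The following example proves the second claim. Take $k\ge2$ experts and one novice, and let
$$c(d)=\delta d+\frac{(d-k+1)_+}{k^2\rho^2},$$
where $y_+=\max\{y,0\}$. For small $\delta>0$, the experts form one club. Admitting the novice would lower their error by less than $1/(k\rho)^2$, so they exclude her.

Let $\delta\to0$ and then $\sigma\to0$. The core loss tends to $1/\rho+1$, while the loss of the single grand club tends to
$$(k+1)\Big(\frac1{k\rho+1}+\frac1{k^2\rho^2}\Big).$$
This tends to $1/\rho$ as $k\to\infty$, so the ratio tends to $1+\rho$. In the same limit $H\to1$. Thus, for convex costs, the additive terms in Propositions 2 and 3 cannot be reduced below $1/\tau_n$.

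## 4 Weaker Stability and Linear Costs

### 4.1 Deviations by single agents or pairs

We now ask whether the inefficiency is due to the strength of the core as a solution concept.

**Definition 3 ($k$-stability).** An outcome is *$k$-stable* if there is no nonempty set $B$ of at most $k$ agents such that $L_i>\ell(B)$ for all $i\in B$.

The only deviation allowed is to leave and form a club. In particular, 1-stability is individual rationality: nobody prefers isolation.

Core partitions are $k$-stable for every $k$. Indeed, suppose that the first member $i$ of $B$ belongs to the club starting at $r$. Then $\ell(B)\ge\ell(\{r,\dots,r+|B|-1\})\ge L_i$.

**Proposition 6 (Limits of weaker stability).** *Fix $\rho>1$ and $\varepsilon>0$. In parts (i) and (ii), the population consists of $m$ experts and $m$ novices.*

*(i) There are $\sigma$ and a convex $c$ such that, for every even $m$, every 2-stable outcome has $L\ge(K(\rho)-\varepsilon)L^{\rm tr}$.*

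*(ii) There are $\sigma$ and a convex $c$ such that, for every $m$, every 1-stable outcome has $L\ge(J(\rho)-\varepsilon)L^{\rm tr}$. The same bound holds for every network that is pairwise stable in the sense of Jackson and Wolinsky (1996), however continuation equilibria are assigned to networks.*

*(iii) For every population with precision ratio $\rho$, every $\sigma$ and every $c$, some 1-stable partition into clubs has $L\le J(\rho)L^{\rm tr}+e_n$.*

Together with Proposition 3, part (i) shows that the worst-case factor of the best $k$-stable outcome is exactly $K(\rho)$ for every $k\ge2$. Parts (ii) and (iii) show that it is exactly $J(\rho)$ for $k=1$. The two constants are related by
$$J(\rho)-1=\frac{\rho}{\rho+1}\,\big(K(\rho)-1\big).$$
At $\rho=100$, moving from the core to individual rationality lowers the worst-case factor from $25.50$ to $25.26$.

The reason is that an expert gains very little from a novice's signal. A linking cost of order $\rho^{-2}$ is enough to make her refuse the link, although it would lower the novice's error by an amount of order one.

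### 4.2 Linear costs

The lower bounds above use costs that rise steeply beyond some degree. With linear costs, as in Pin's four-agent example, novices can compensate by forming large clubs. This lowers the order of the inefficiency from $\rho$ to $\sqrt\rho$.

**Proposition 7 (Linear costs).** *If $c(d)=\kappa d$ with $\kappa>0$, every core partition satisfies*
$$L(\mathcal C)\le\big(\tfrac12\sqrt\rho+3\big)L^{\rm tr}+e_n .$$
*Conversely, let $\rho>1$, let $\kappa=1/\rho$, and let $\sigma$ be small enough. For every $m$, with $m$ experts and $m$ novices, every 1-stable outcome has $L\ge\frac12\sqrt\rho\,L^{\rm tr}$.*

## 5 Conclusion

In large populations, the welfare cost of exclusive clubs comes from their composition, and its worst-case size is mean precision times mean noise variance. Degree-based link subsidies that keep costs strictly increasing leave the sorting intact. Restricting coalitions to pairs does not change the worst case, and individual rationality alone already accounts for almost all of it. Removing that worst case therefore requires compensating precise agents or compelling them to participate.

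Three constants are not determined exactly. For $\rho<28$ and convex costs, the worst-case factor against an unconstrained planner is only shown to lie between $K(\rho)$ and $\max\{K(\rho),\sqrt{2\rho}\}$. For linear costs, the factor is determined up to an additive 3. For convex costs, the best additive term in Proposition 3 lies between $1/\tau_n$ and $5/(4\tau_n)$.

## Appendix A Proofs

Let $\psi_q(v)=v/(\sigma v+q)$, so that $f_q(t)=\psi_q(1/t)+c(q-1)$. The function $\psi_q$ is increasing and concave, with slope at most $1/q$.

Multiplying $\sigma$ and all precisions by a constant, and dividing $c$ by it, divides all losses and $e_n$ by that constant. Whenever $\rho$ appears, we therefore normalize precisions to lie in $[1,\rho]$.

### Proof of Lemma 1

Let $w_1\le w_2\le\cdots$ be a positive, eventually constant sequence. We first show that, for all integers $i,q\ge1$,
$$\frac1{\sigma+\sum_{j\le q}1/w_j}-\psi_q(w_i)\le\sum_{m\ge i}\frac{w_{m+1}-w_m}{4m}.\tag{A1}$$
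Let $\bar w$ be the mean of $w_1,\dots,w_q$. Since $\sum_{j\le q}1/w_j\ge q/\bar w$, the first term is at most $\psi_q(\bar w)$. Moreover,
$$\bar w-w_i\le\sum_{m\ge i}(w_{m+1}-w_m)\frac{(q-m)_+}{q}.$$
The slope bound and the inequality $(q-m)/q^2\le1/(4m)$ give (A1).

*Convex costs.* Let $C=\{r,\dots,r+s-1\}$ be a core club other than the last. Put $w_j=v_{r+j-1}$ for $j\le s+1$, and $w_j=w_{s+1}$ for larger $j$. We claim that
$$\ell(C)\le\frac1{\sigma+\sum_{j\le q}1/w_j}+c(q-1)\qquad\text{for all }q\ge1.\tag{A2}$$
For $q\le s+1$, this follows from the choice of $C$. On $q\ge s$, the right-hand side is convex in $q$ and does not decrease from $s$ to $s+1$. It is therefore nondecreasing there, which proves (A2).

By (A1) and (A2), the $i$-th member of $C$ satisfies
$$\ell(C)-\lambda(1/w_i)\le\sum_{m=i}^{s}\frac{w_{m+1}-w_m}{4m}.$$
When we sum over $i=1,\dots,s$, the $m$-th term appears $m$ times. The total is $(v_{r+s}-v_r)/4$.

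For the last club $C=\{r,\dots,n\}$, of size $s$, take $w_j=v_{r+j-1}$ for $j\le s$ and $w_j=v_n$ afterwards. Then (A2) holds for $q\le s$. For $q>s$, monotonicity of $c$ gives
$$\ell(C)-f_q(1/w_i)\le\frac1{\sigma+S_C}\le \frac{v_n}{s}.$$
The last club thus contributes at most $(v_n-v_r)/4+v_n$. Adding over clubs,
$$L(\mathcal C)-\Lambda\le\frac{v_n-v_1}4+v_n\le\frac54v_n .$$

*General costs.* Let agent $i$ belong to the club starting at $r\le i$. For $q\le n-i+1$,
$$L_i\le\ell(\{r,\dots,r+q-1\})\le\ell(\{i,\dots,i+q-1\}).$$
Apply (A1) at index 1 to the sequence $v_i,v_{i+1},\dots,v_n,v_n,\dots$. This gives
$$L_i-f_q(\tau_i)\le\sum_{m=i}^{n-1}\frac{v_{m+1}-v_m}{4(m-i+1)}.$$
For $q>n-i+1$, use $L_i\le\ell(\{i,\dots,n\})$ to get $L_i-f_q(\tau_i)\le v_n/(n-i+1)$. So $L_i-\lambda(\tau_i)$ is at most the sum of these two bounds. Summing over $i$,
$$L(\mathcal C)-\Lambda\le\Big(\frac{v_n-v_1}{4}+v_n\Big)\sum_{j=1}^n\frac1j\le\frac54v_n(1+\ln n).$$

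*Assortative partitions.* Let $C$ be a club of size $q$ and mean precision $t$. Since $1/t\ge\min_{i\in C}v_i$, the slope bound gives
$$\sum_{i\in C}\lambda(\tau_i)-q\,\ell(C)\le\sum_{i\in C}\big[\psi_q(v_i)-\psi_q(1/t)\big]\le\max_{i\in C}v_i-\min_{i\in C}v_i .$$
Over consecutive blocks, these ranges add up to at most $v_n-v_1<1/\tau_n$. ∎

### Proof of Proposition 2

Subtract the second inequality of Lemma 1 from the first. ∎

### Proof of Proposition 3

(i) By Lemma 1, it suffices to show that $\Lambda\le H\,L(\mathcal P)$ for every partition $\mathcal P$ into clubs. Let
$$\varphi(v)=\lambda(1/v)=\inf_q\{\psi_q(v)+c(q-1)\}.$$
As an infimum of increasing concave functions, $\varphi$ is nondecreasing and concave. It is positive, because $\varphi(v)\ge\min\{\psi_1(v),c(1)\}$. Each function $(\psi_q(v)+c(q-1))/v$ is nonincreasing, so $v/\varphi(v)$ is nondecreasing.

Draw an agent uniformly at random. Let $T$ be the mean precision in her club of $\mathcal P$, and let $U$ be the mean noise variance in that club. Then $\mathbb ET=\bar\tau$, $\mathbb EU=\bar v$ and $U\ge1/T$. Jensen's inequality within clubs and the definition of $\lambda$ give
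$$\frac\Lambda n\le\mathbb E\varphi(U),\qquad \frac{L(\mathcal P)}n\ge\mathbb E\varphi(1/T).$$

Both $\varphi(U)$ and $U/\varphi(U)$ are nondecreasing functions of $U$. By Chebyshev's association inequality,
$$\bar v\ \ge\ \mathbb E\varphi(U)\cdot\mathbb E\frac{U}{\varphi(U)}\ \ge\ \frac\Lambda n\cdot\mathbb E\frac1{T\varphi(1/T)} .$$
The three variables $T$, $\varphi(1/T)$ and $1/(T\varphi(1/T))$ have product one. By Hölder's inequality, the product of their expectations is at least one. Hence
$$\bar\tau\cdot\frac{L(\mathcal P)}n\cdot\mathbb E\frac1{T\varphi(1/T)}\ge1 .$$
The last two displays give $\bar\tau\bar v\,L(\mathcal P)\ge\Lambda$.

Finally, $t+\rho/t\le1+\rho$ on $[1,\rho]$. Thus $\bar\tau+\rho\bar v\le1+\rho$, and so $\rho H\le(1+\rho)^2/4$.

(ii) Let the list be $t_1,\dots,t_k$, and take
$$c(d)=\delta d+M(d-k+1)_+,\qquad M>1/\sigma .$$
A club of more than $k$ agents is worse than isolation. For small $\delta>0$, each $f_q(t_j)$ is strictly decreasing on $q\le k$. Every precision occurs a multiple of $k$ times, so every core partition consists of homogeneous clubs of size $k$.

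Compare this with the partition into $m$ copies of the list. We obtain
$$\frac{L(\mathcal C)}{L^{\rm tr}}\ge\frac{\frac1k\sum_j(\sigma+kt_j)^{-1}+\delta(k-1)}{(\sigma+k\bar\tau)^{-1}+\delta(k-1)} .$$
The right-hand side does not depend on $m$. It tends to $\bar\tau\bar v$ as $\delta\to0$ and then $\sigma\to0$. ∎

### Proof of Proposition 4

Let $A=\max\{H,\sqrt{2\tau_1\bar v}\}$ and fix any outcome. By Lemma 1, it suffices to show that $\Lambda\le AL$. Write $q_i=d_i+1$, and let $\langle\cdot\rangle$ denote the average over agents.

Links are undirected, so signal $i$ belongs to exactly $q_i$ closed neighborhoods. The average of $S_{\bar N_i}$ is therefore $P=\langle q_i\tau_i\rangle$. By (1) and Jensen's inequality,
$$\frac Ln\ge\frac1{\sigma+P}+\langle c(q_i-1)\rangle .\tag{A3}$$
We construct a random club size, common to all agents, that matches each term of (A3) within a factor $A$.

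Put $x=\bar vP/A$. For every integer $j\ge1$, we have $P\le j\bar\tau+\tau_1\langle(q_i-j)_+\rangle$. Since $H\le A$ and $\tau_1\bar v\le A^2/2$, it follows that
$$2(x-j)_+\le A\,\langle(q_i-j)_+\rangle .\tag{A4}$$

If $x\le1$, let $Q=1$. Otherwise let $k=\lfloor x\rfloor$ and
$$p=\frac{(x-k)(k+1)}x\in[0,1].$$
Let $Q=k+1$ with probability $p$, and $Q=k$ otherwise. In this second case $\mathbb E[1/Q]=1/x$ and $p\le2(x-k)$. In both cases, therefore,
$$\mathbb E[1/Q]\le1/x,\qquad \mathbb E(Q-j)_+\le2(x-j)_+\quad\text{for all integers }j\ge1.\tag{A5}$$

By convexity, $c(q-1)=\sum_{j\ge1}\beta_j(q-j)_+$, where $\beta_1=c(1)$ and $\beta_j=c(j)-2c(j-1)+c(j-2)\ge0$ for $j\ge2$. Thus (A4) and (A5) give
$$\mathbb E\,c(Q-1)\le A\,\langle c(q_i-1)\rangle .$$
Next, $1/(\sigma+Q\tau_i)=\psi_1(v_i/Q)$. Since $\psi_1$ is increasing and concave, and $A\ge1$,
$$\mathbb E\Big\langle\frac1{\sigma+Q\tau_i}\Big\rangle\le\psi_1(\bar v/x)=\frac1{\sigma+P/A}\le\frac A{\sigma+P}.$$
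Now $\lambda(\tau_i)\le\mathbb Ef_Q(\tau_i)$. Adding the last two displays and using (A3) yields $\Lambda\le AL$.

For the last claim, note that $H\le K(\rho)$ and $\tau_1\bar v\le\rho$. The ratio $K(\rho)/\sqrt\rho$ increases for $\rho\ge3$, and $K(28)=841/112>\sqrt{56}$. So $A\le K(\rho)$ for $\rho\ge28$. Sharpness follows from Proposition 3(ii) applied to the list $(\rho,1)$, because $L^{\rm all}\le L^{\rm tr}$. ∎

### Proof of Proposition 5

Let the first core club have size $q$ and loss $\ell_1$ per member. Every set $B$ satisfies $\ell(B)\ge\ell(\{1,\dots,|B|\})\ge\ell_1$. Hence (1) gives $L^{\rm all}\ge n\ell_1$. If the core partition has only one club, we are done.

Otherwise, note that
$$f_q(1)\le\rho f_q(\rho)\le\rho\ell_1 .$$
By (A2), every club other than the last has loss at most $f_q(1)$ per member. Let the last club have size $s$. If $s\ge q$, its loss per member is also at most $f_q(1)$, because it could have stopped at $q$ members. If $s<q$, its total loss is at most
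$$\frac s{\sigma+s}+s\,c(s-1)\le qf_q(1).$$
Therefore
$$L(\mathcal C)\le q\ell_1+\rho\ell_1\big[(n-q-s)+\max\{s,q\}\big]<(1+\rho)\,n\ell_1 .$$
Sharpness was shown in Section 3.4. ∎

### Proof of Proposition 6

For parts (i) and (ii), take
$$c(d)=\kappa d+M(d-1)_+,\qquad 0<\kappa<\frac1{2\rho},\qquad M>\frac{1+\gamma}\sigma .$$
In a 1-stable outcome, every degree is at most one. Suppose in addition that no expert is linked to a novice. By (1), an agent of precision $t$ then has loss at least $\min\{f_1(t),f_2(t)\}$. This tends to $1/(2t)+\kappa$ as $\sigma\to0$. Mixed pairs give $L^{\rm tr}\le n[(\sigma+1+\rho)^{-1}+\kappa]$. So $L/L^{\rm tr}$ has a lower bound that does not depend on $m$ and that tends, as $\sigma\to0$, to
$$G(\kappa)=\frac{(1+\rho)/(4\rho)+\kappa}{1/(1+\rho)+\kappa}.$$
Direct substitution gives $G(0)=K(\rho)$ and $G\big(1/(\rho(\rho+1))\big)=J(\rho)$. It remains to rule out links between experts and novices.

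(i) Take $\kappa$ small, and then $\sigma$ small enough that $f_2(\rho)<f_1(\rho)$. An expert who is not linked to another expert has loss strictly above $f_2(\rho)$. Since $m$ is even, the number of such experts is even. Any two of them would secede, so in a 2-stable outcome there are none.

(ii) Take $\kappa=1/(\rho(\rho+1))$, which is below $1/(2\rho)$. An expert linked to a novice has loss at least
$$\frac1{\sigma+\rho+1}+\kappa>\frac1{\sigma+\rho}.$$
This violates 1-stability.

For pairwise stability, consider a continuation equilibrium on any network. Each action is a convex combination of conditional expectations of $\theta$ and of neighbors' actions, with weight at least $1/(1+\gamma)$ on $\theta$. Taking $L^2$ norms gives $\max_j\mathbb Ea_j^2\le1/\sigma$. An agent can always play zero, so her loss net of linking costs lies in $[0,(1+\gamma)/\sigma]$.

By the choice of $M$, an agent with two or more links gains by cutting one, whatever equilibrium follows. An agent with one link obtains her isolation loss by cutting it. A pairwise stable network therefore gives a 1-stable outcome.

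(iii) Start from a partition attaining $L^{\rm tr}$. Keep each club in which no member prefers isolation. Pool the members of the other clubs, and form a core partition of this subpopulation. The resulting partition is 1-stable. By Lemma 1 applied to the subpopulation, it suffices to show that every dissolved club $C$, of size $q\ge2$, satisfies
$$\frac1q\sum_{i\in C}\lambda(\tau_i)\le J(\rho)\,\ell(C).\tag{A6}$$

Some member of $C$ prefers isolation, so $\ell(C)>1/(\sigma+\rho)$. Put $y_i=\tau_i+\sigma/q$. These numbers lie in $[a,b]$, where $a=1+\sigma/q$ and $b=\rho+\sigma/q$. Let $\bar y$ be their mean. Using $\lambda\le f_q$,
$$\frac1q\sum_{i\in C}\lambda(\tau_i)-\ell(C)\le\frac{D(y)}q,\qquad D(y)=\frac1q\sum_{i\in C}\frac1{y_i}-\frac1{\bar y}.$$

The derivative of $D$ in $y_i$ is $(\bar y^{-2}-y_i^{-2})/q$. It is negative when $y_i$ is below the mean of the other coordinates, and positive when $y_i$ is above that mean. So $D$ attains its maximum over $[a,b]^q$ at a vertex.

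Consider a vertex at which a fraction $p$ of the coordinates equal $b$. If $p\in\{0,1\}$, then $D=0$. Otherwise,
$$\frac{D}{q}=\frac{p(1-p)(\rho-1)^2}{ab\cdot q\bar y},\qquad q\bar y\ge\sigma+\rho+q-1,\qquad ab\ge\rho+\frac\sigma q .$$
The two inequalities give
$$ab\cdot q\bar y\ge\rho(\sigma+\rho+1)+\sigma=(\rho+1)(\sigma+\rho).$$
Hence
$$\frac Dq\le\frac{(\rho-1)^2}{4(\rho+1)(\sigma+\rho)}\le\big(J(\rho)-1\big)\ell(C),$$
which proves (A6). ∎

### Proof of Proposition 7

Let $C$ be any club, of size $q$, and define
$$\mu=\frac{\frac1q\sum_{i\in C}\lambda(\tau_i)}{\ell(C)} .$$
By Lemma 1, the upper bound follows once we show that $\mu\le\frac12\sqrt\rho+3$. If $q=1$, then $\mu\le1$. So assume that $q\ge2$ and $\mu>1$.

Choosing the size $\lceil(\kappa t)^{-1/2}\rceil$ shows that $\lambda(t)\le2\sqrt{\kappa/t}$. Also $\lambda\le1/\sigma$, so $\sigma\ell(C)\le1/\mu$. Put $I=1/(\sigma+S_C)\le\ell(C)$. Then
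$$I=\frac{1-\sigma I}{S_C}\ge\frac{1-1/\mu}{S_C},\qquad \ell(C)=I+\kappa(q-1)\ge2\sqrt{\kappa(q-1)I}.$$
Combining these bounds,
$$\mu-1\le\mu\sqrt{1-1/\mu}\le\Gamma,\qquad\text{where}\quad\Gamma=\Big(\frac1q\sum_{i\in C}\tau_i^{-1/2}\Big)\sqrt{\frac{S_C}{q-1}} .$$

If $q=2$, let $z\in[1,\rho]$ be the ratio of the two precisions. Then
$$\Gamma=\tfrac12\Big(\sqrt{1+z}+\sqrt{1+1/z}\Big)\le\tfrac12\sqrt\rho+2 .$$

If $q\ge3$, write $S_C/q=1+p(\rho-1)$ with $p\in[0,1]$. By convexity, the mean of $\tau_i^{-1/2}$ is at most $1-p+p/\sqrt\rho$. Also $\sqrt{S_C/q}\le\min\{1+\sqrt{p\rho},\sqrt\rho\}$. Since $(1-p)\sqrt p\le2/(3\sqrt3)$,
$$\Gamma\le\sqrt{\tfrac32}\,\Big(1+(1-p)\sqrt{p\rho}\Big)\le\sqrt{\tfrac32}+\tfrac{\sqrt2}3\sqrt\rho\le\tfrac12\sqrt\rho+2 .$$
This proves the upper bound.

For the lower bound, let $\kappa=1/\rho$. One link costs more than an expert's isolation loss, so every expert is isolated in a 1-stable outcome. Novices can then be linked only to novices. By (1) and (2),
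$$\frac Lm\ge\frac1{\sigma+\rho}+\frac2{\sqrt\rho}-\frac{1+\sigma}\rho ,$$
and the right-hand side tends to $2/\sqrt\rho$ as $\sigma\to0$. Mixed pairs give
$$\frac{L^{\rm tr}}m\le\frac2{\rho+1}+\frac2\rho<\frac4\rho .$$
For small $\sigma$, the ratio $L/L^{\rm tr}$ therefore exceeds $\frac12\sqrt\rho$ for every $m$. ∎
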